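\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}

\title{Sampled-data control of the heat equation: a square-root law for the dimension of the generalized hold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-dimensional controllers for the 1D heat equation with Dirichlet actuation and point measurement are known to tolerate variable sampling that is fast enough. We ask how slow the sampling can be if future sampling instants are unknown and the derivative of the control is generated by a linear generalized hold of dimension $m$. The sensor is assumed to detect every mode that does not decay faster than a prescribed rate $\delta$. We show that the bound on the measurement intervals is then irrelevant, and we find, up to absolute constants, the least $m$ that tolerates control update intervals up to $\tau$. It is of order $1+\min_k(k+\sqrt{\tau E_k})$, where $E_k$ is the sum of the positive eigenvalues of the dynamically extended plant, shifted by $\delta$, with the $k$ largest removed. The lower bound covers all hold functions and all causal, possibly nonlinear, controllers. The upper bound is attained by an exponentially weighted polynomial hold and a finite-dimensional observer. For a reaction coefficient $a\ge0$ and $m\le\sqrt{a+\delta}/(4\pi)$, the largest update interval is of order $m^2(a+\delta)^{-3/2}$. The law for the least $m$ also holds for every controllable single-input ODE with real nonnegative spectrum.
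\end{abstract}

\section{Introduction}
Modal decomposition is a classical route to finite-dimensional output feedback for parabolic PDEs \cite{curtain,balas}, and it was made constructive by means of LMIs in \cite{KF20}. Katz and Fridman \cite{KF} extended the LMI method to the heat equation with Dirichlet actuation and point measurement. They also allowed the sensor and the actuator to be sampled at two independent sequences of instants, with a generalized hold on the actuator side. Their conditions are feasible for small sampling intervals, and their example displays a trade-off between the two sampling bounds. Further designs with unbounded operators are given in \cite{LP22,NP}, and further tools for sampled-data parabolic systems in \cite{KK18,WF26,BFP26}. These works certify particular closed loops. They do not say which sampling bounds can be reached by the best controller, or how much a better hold would help.

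Two extreme situations are understood. If the sampling is periodic and the period is known, it may be arbitrarily long \cite{logemann,liu}. If the hold contains a copy of a finite-dimensional plant, long variable intervals can be bridged by prediction \cite{MA04,mirkin17}. For a strongly unstable PDE, or a high decay rate, such a hold has a large dimension. Other ways to enrich the hold include shaped hold functions \cite{kabamba}, packets of future inputs \cite{QN11} and packets of basis coefficients \cite{RT23}. Unstable eigenvalues are known to set limits on data rates and on packet losses \cite{NE04,elia}. We are not aware of a published result of this kind for the dimension of the hold.

In this paper we determine that dimension, up to absolute constants, for the plant and the two sampling sequences of \cite{KF}. Let $a$ be the reaction coefficient and $\delta\ge0$ the decay rate to be exceeded. Arrange the positive numbers among $\delta$ and $a+\delta-n^2\pi^2$, $n\ge1$, as $\mu_1\ge\mu_2\ge\dots$, continue this sequence by zeros, and put
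\begin{equation}\label{eq:EM}
E_k=\sum_{i>k}\mu_i,\qquad \mathcal M(\tau)=\min_{k=0,1,2,\dots}\left(k+\sqrt{\tau E_k}\right).
\end{equation}
The controller knows the past sampling instants, but not the future ones. Under the observability assumption of \cite{KF}, which is necessary, we prove the following.
\begin{itemize}
\item There is no intrinsic trade-off between the two sampling bounds. If a bound on the update intervals is tolerated by some causal controller, then it is tolerated by a finite-dimensional one, for any given bound on the measurement intervals (Theorem \ref{thm:sep}).
\item The least dimension $m^*(\tau)$ of a linear hold that tolerates update intervals up to $\tau$ satisfies
\[
\mathcal M(\tau)/8\le m^*(\tau)\le 10\mathcal M(\tau)+1 .
\]
The upper bound is attained by polynomials multiplied by $e^{-\delta t}$ (Theorem \ref{thm:main}). Thus no hold tailored to the plant saves more than a constant factor in dimension.
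\item Dimension $m$ suffices for every bound on the update intervals if and only if $\mu_{m+1}=0$. For $a\ge0$ and $m\le\sqrt{a+\delta}/(4\pi)$, the largest interval grows \emph{quadratically} in $m$ (Corollary \ref{cor}).
\end{itemize}

The main difficulty is the lower bound, since nothing is assumed about the shape of the hold or about the controller. We show that stabilizability yields a Euclidean norm in which $3m$ consecutive powers of a multiple of the open-loop transition matrix are contractive on a subspace of codimension at most $m$. We then prove that, in a modified norm, an average of the powers has at most $m$ singular values above one, each at most $C^m$ with $C$ absolute. Its determinant gives $\tau E_m\le40m^2$. For the upper bound we transmit Taylor coefficients of a nearly minimum-energy control, after a feedback transformation that removes the largest eigenvalues.

\subsection{Notation and preliminaries}
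The norms of $L^2(0,1)$, $H^1(0,1)$ and $\R^n$ are $\|\cdot\|$, $\|\cdot\|_{H^1}$ and $|\cdot|$, and $|\xi|_P^2=\xi^TP\xi$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. Let $\lambda_n=n^2\pi^2$ and $\phi_n(x)=\sqrt2\sin(n\pi x)$. For $f=\sum f_n\phi_n\in H^1_0(0,1)$ one has $\|f'\|^2=\sum\lambda_nf_n^2$.

A \emph{$\tau$-schedule} is a sequence $0=t_0<t_1<\dots$ with $t_j\to\infty$ and $t_{j+1}-t_j\le\tau$. Consider the ODE
\begin{equation}\label{eq:ode}
\dot\xi(t)=A\xi(t)+Bv(t),\qquad v(t)=\psi(t-t_j)\nu_j,\quad t\in[t_j,t_{j+1}),
\end{equation}
where $\psi$ is a measurable, locally bounded matrix function with $m\ge1$ columns. We call $\nu_j\in\R^m$ the packets. A \emph{strategy} is a choice of each $\nu_j$ as a function of $t_0,\dots,t_j$. The triple $(A,B,\psi)$ is \emph{$\tau$-stabilizable} if there is $\varepsilon>0$ such that every $\xi(0)$ admits a strategy with
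\begin{equation}\label{eq:sup}
\sup e^{\varepsilon t}|\xi(t)|<\infty ,
\end{equation}
where the supremum is over $t\ge0$ and all $\tau$-schedules. It is \emph{linearly} $\tau$-stabilizable if this is achieved with $\nu_j$ equal to a fixed linear function of $\xi(t_j)$. Put $\Gamma(h)=\int_0^he^{A(h-s)}B\psi(s)ds$. We need a converse Lyapunov lemma of a familiar type (cf.\ \cite{blanchini}).

\begin{lemma}\label{lem:norm}
If $(A,B,\psi)$ is $\tau$-stabilizable, then there are a norm $\|\cdot\|_*\ge|\cdot|$ and a map $\kappa$ with $|\kappa(\xi)|\le C|\xi|$ such that
\begin{equation}\label{eq:contr}
\|e^{Ah}\xi+\Gamma(h)\kappa(\xi)\|_*\le e^{-\varepsilon h}\|\xi\|_*,\qquad 0\le h\le\tau .
\end{equation}
In the linearly stabilizable case $\kappa$ can be taken linear.
\end{lemma}
\begin{proof}
Let $\|\xi\|_*$ be the infimum over all strategies of the supremum in \eqref{eq:sup}, with $\xi(0)=\xi$. Trajectories depend linearly on the pair (initial state, strategy), so this is a norm. Take a strategy within $\eta>0$ of the infimum, with first packet $\nu^\eta$. For $h\in(0,\tau]$, its continuation after $t_1=h$ is a strategy for the state reached at time $h$. Hence
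\[
\|e^{Ah}\xi+\Gamma(h)\nu^\eta\|_*\le e^{-\varepsilon h}(\|\xi\|_*+\eta).
\]
We may take $\nu^\eta$ orthogonal to $\bigcap_{h\le\tau}\ker\Gamma(h)$. On such vectors $\max_{h\le\tau}\|\Gamma(h)\nu\|_*$ is a norm, so $|\nu^\eta|\le C(|\xi|+\eta)$. Let $\kappa(\xi)$ be a limit point as $\eta\to0$. In the linear case, define $\|\xi\|_*$ as the supremum in \eqref{eq:sup} under the given linear law.
\end{proof}

\section{Sampled-data control under a generalized hold}
Consider the heat equation
\begin{equation}\label{eq:pde}
z_t(x,t)=z_{xx}(x,t)+az(x,t),\qquad z(0,t)=u(t),\quad z(1,t)=0,
\end{equation}
with $a\in\R$ and an initial state $z_0\in H^1(0,1)$ such that $z_0(1)=0$. We set $u(0)=z_0(0)$. The measurements are $y_k=z(x_*,s_k)$, where $x_*\in(0,1)$ and $\{s_k\}$ is a $\tau_y$-schedule. The actuator is updated on an independent $\tau_u$-schedule $\{t_j\}$. A \emph{hold of dimension} $m\ge1$ is a measurable, locally bounded function $\varphi:[0,\infty)\to\R^{1\times m}$, which generates the control by
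\begin{equation}\label{eq:hold}
\dot u(t)=v(t)=\varphi(t-t_j)\nu_j,\qquad t\in[t_j,t_{j+1}).
\end{equation}
The hold of \cite{KF} is the case $m=1$, $\varphi\equiv1$. A \emph{causal controller} is any rule that computes $\nu_j$ from $u(0)$, from $t_0,\dots,t_j$, and from the pairs $(s_k,y_k)$ with $s_k\le t_j$.

Fix $\delta\ge0$. The pair $(\tau_y,\tau_u)$ is \emph{admissible} for $\varphi$ if there are a causal controller and $M,\varepsilon>0$ such that
\begin{equation}\label{eq:goal}
\|z(\cdot,t)\|_{H^1}\le Me^{-(\delta+\varepsilon)t}\|z_0\|_{H^1},\qquad t\ge0,
\end{equation}
for all $z_0$ and all pairs of schedules.

\begin{remark}
Suppose that $v$ is the output of a linear time-invariant system of order $m$ that runs autonomously between updates. Its state may be changed at $t_j$ by any causal rule, using its previous state and any amount of received data. Then \eqref{eq:hold} holds, with $\nu_j$ the new state. Our lower bounds therefore apply to the order of every such device.
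\end{remark}

As in \cite{KF}, let $w(x,t)=z(x,t)-(1-x)u(t)=\sum_nw_n(t)\phi_n(x)$. Then
\begin{equation}\label{eq:modes}
\dot w_n=(a-\lambda_n)w_n+b_n(au-v),\qquad b_n=\sqrt{2/\lambda_n}.
\end{equation}
Since $au-v$ is locally bounded, these equations define a mild solution $w\in C([0,\infty);H_0^1(0,1))$. Let $N_0\ge0$ be the number of indices $n$ with $a+\delta-\lambda_n\ge0$.

\textbf{Assumption 1:} $c_n:=\phi_n(x_*)\neq0$ for $1\le n\le N_0$.

This is necessary for \eqref{eq:goal}, because if $c_n=0$ then no controller distinguishes $z_0=\phi_n$ from $z_0=0$.

The vector $X=\col\{u,w_1,\dots,w_{N_0}\}$ satisfies a closed equation $\dot X=\tilde A_0X+\tilde B_0v$. The variables $z_n=w_n+b_nu$ obey $\dot z_n=(a-\lambda_n)z_n+\lambda_nb_nu$. Thus $(\tilde A_0,\tilde B_0)$ is a controllable system preceded by an integrator, and so it is controllable. The function $\xi=e^{\delta t}X$ solves \eqref{eq:ode} with packets $e^{\delta t_j}\nu_j$ and
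\begin{equation}\label{eq:triple}
A=\tilde A_0+\delta I,\qquad B=\tilde B_0,\qquad \psi(t)=e^{\delta t}\varphi(t).
\end{equation}
The eigenvalues of $A$ are $\delta$ and $a+\delta-\lambda_n$, $n\le N_0$. These are the numbers $\mu_1,\dots,\mu_{N_0+1}$ of the Introduction.

Assume that the triple \eqref{eq:triple} is $\tau_u$-stabilizable, and let $\tau_y>0$ be arbitrary. We construct a controller. Put $\sigma_0=0$ and let $\sigma_{l+1}$ be the first $s_k\ge\sigma_l+\tau_y$, so that $\tau_y\le\sigma_{l+1}-\sigma_l\le2\tau_y$. Only the measurements at these instants are used. Let $N\ge N_0$. The observer is
\begin{equation}\label{eq:obs}
\dot{\hat w}_n=(a-\lambda_n)\hat w_n+b_n(au-v),\qquad \hat w_n(0)=0,\quad 1\le n\le N,
\end{equation}
with corrections at the instants $\vartheta_i=\sigma_{iN_0}$, $i\ge1$ (there are none if $N_0=0$). At $\vartheta_i$ we add $\Delta_{i,n}$ to $\hat w_n$, $n\le N_0$, where $\Delta_i\in\R^{N_0}$ solves
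\begin{equation}\label{eq:corr}
\sum_{n\le N_0}c_ne^{(a-\lambda_n)(\sigma_l-\vartheta_i)}\Delta_{i,n}
=z(x_*,\sigma_l)-(1-x_*)u(\sigma_l)-\sum_{n\le N}c_n\hat w_n(\sigma_l^-),\qquad (i-1)N_0<l\le iN_0 .
\end{equation}
A nontrivial real sum of $N_0$ exponentials has at most $N_0-1$ real zeros. So, by Assumption 1, the matrix $G_i$ of \eqref{eq:corr} is invertible. The gaps $\sigma_{l+1}-\sigma_l$ range over a compact set of positive numbers, so $G_i^{-1}$ is bounded uniformly in $i$ and in the schedule. With $\kappa$ from Lemma \ref{lem:norm} and a right-continuous estimate, we set
\begin{equation}\label{eq:law}
\nu_j=\kappa(\hat X(t_j)),\qquad \hat X=\col\{u,\hat w_1,\dots,\hat w_{N_0}\}.
\end{equation}
This controller stores $u$, the observer state, the current packet, at most $N_0$ right-hand sides of \eqref{eq:corr}, and the corresponding time stamps. The closed loop is solved step by step between sampling instants.

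For the stability analysis, take $\varepsilon$ from \eqref{eq:contr} and fix $\alpha$ with $\delta<\alpha<\min\{\delta+\varepsilon,\lambda_{N_0+1}-a\}$. Below, $C$ denotes constants independent of $N$, $t$, $z_0$ and the schedules. Put $\hat w_n=0$ for $n>N$ and
\[
\tilde w=\col\{w_n-\hat w_n\}_{n\le N_0},\qquad d=\sum_{n>N_0}c_n(w_n-\hat w_n),\qquad
\Omega(t)=\|z_0\|_{H^1}+\max_{s\le t}e^{\alpha s}|d(s)| .
\]
Between corrections, $\dot{\tilde w}_n=(a-\lambda_n)\tilde w_n$. The right-hand side of \eqref{eq:corr} is therefore $G_i\tilde w(\vartheta_i^-)+\col\{d(\sigma_l)\}$, and $\tilde w(\vartheta_i)=-G_i^{-1}\col\{d(\sigma_l)\}$. Corrections occur at most $2N_0\tau_y$ apart, so
\begin{equation}\label{eq:err}
|\tilde w(t)|\le Ce^{-\alpha t}\Omega(t),\qquad |\Delta_i|\le Ce^{-\alpha\vartheta_i}\Omega(\vartheta_i).
\end{equation}
Apart from its jumps, $\hat X$ satisfies the same equation as $X$. For $t=t_j+h\in(t_j,t_{j+1}]$ this gives
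\[
\hat X(t)=e^{-\delta h}\left[e^{Ah}\hat X(t_j)+\Gamma(h)\nu_j\right]+\sum_{t_j<\vartheta_i\le t}e^{\tilde A_0(t-\vartheta_i)}\col\{0,\Delta_i\}.
\]
We apply \eqref{eq:contr} and iterate over $j$ to obtain
\[
e^{(\delta+\varepsilon)t}\|\hat X(t)\|_*\le\|\hat X(0)\|_*+C\sum_{\vartheta_i\le t}e^{(\delta+\varepsilon)\vartheta_i}|\Delta_i| .
\]
The $\vartheta_i$ are at least $\tau_y$ apart. By \eqref{eq:err} the last sum is dominated by a geometric one, and
\begin{equation}\label{eq:Xv}
|X(t)|+|\hat X(t)|+|v(t)|\le Ce^{-\alpha t}\Omega(t).
\end{equation}
On the other hand, \eqref{eq:modes} and \eqref{eq:obs} give
\[
d(t)=\sum_{n>N_0}c_ne^{(a-\lambda_n)t}w_n(0)+\sum_{n>N}c_nb_n\int_0^te^{(a-\lambda_n)(t-s)}(au-v)(s)\,ds .
\]
Here $|c_n|\le\sqrt2$, and $\sum|w_n(0)|\le C\|z_0\|_{H^1}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:sg}
\Omega(t)\le C\|z_0\|_{H^1}+C\,\Omega(t)\sum_{n>N}\frac{b_n}{\lambda_n-a-\alpha}.
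\end{equation}
The last sum is $O(N^{-2})$. This leads to the following result.

\begin{theorem}\label{thm:sep}
Let Assumption 1 hold, let $\varphi$ be a hold and let $\tau_u>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(\tau_y,\tau_u)$ is admissible for $\varphi$ for some $\tau_y>0$;
\item[(ii)] the triple \eqref{eq:triple} is $\tau_u$-stabilizable;
\item[(iii)] for every $\tau_y>0$, a controller of the form \eqref{eq:obs}--\eqref{eq:law} with $N$ large enough achieves \eqref{eq:goal} for some $M,\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Given $X(0)$, choose a corresponding $z_0$ and take $s_k=k\tau_y$. The controller then becomes a strategy, and (ii) follows from $|X|\le C\|z\|_{H^1}$.

Assume (ii). For large $N$, \eqref{eq:sg} gives $\Omega(t)\le C\|z_0\|_{H^1}$. By \eqref{eq:modes} and \eqref{eq:Xv},
\[
|w_n(t)|\le e^{-\alpha t}\Big(|w_n(0)|+\frac{Cb_n\|z_0\|_{H^1}}{\lambda_n-a-\alpha}\Big),\qquad n>N_0 .
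\]
We square, multiply by $\lambda_n$ and sum, using $\lambda_nb_n^2=2$. Together with \eqref{eq:Xv} this gives $\|z(\cdot,t)\|_{H^1}\le Ce^{-\alpha t}\|z_0\|_{H^1}$, which is (iii). Clearly (iii) implies (i).
\end{proof}

\section{Lower bounds on the dimension of the hold}
In this section and the next, $A$ is any real $n\times n$ matrix with real eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$. We put $\mu_i=0$ for $i>n$ and use the notation \eqref{eq:EM}.

Let $(A,B,\psi)$ be $\tau$-stabilizable, where $\psi$ has $m$ columns and $\mu_{m+1}>0$. Stabilizability passes to the quotient by any $A$-invariant subspace. By triangularizing $A$, we may therefore discard any of its eigenvalues.

First keep only $\mu_1,\dots,\mu_{m+1}$. We use the auxiliary polynomial from Tur\'an's first main theorem \cite{turan}. Let $h=\tau/(2m+1)$, $\theta=e^{\mu_{m+1}h}$ and $f(\zeta)=\prod_{i=1}^{m+1}(1-\theta e^{-\mu_ih}\zeta)$. Let $f_1$ be the Taylor polynomial of $1/f$ of degree $m$. Since $\theta e^{-\mu_ih}\le1$, its $k$th coefficient is at most $\binom{m+k}{k}$ in modulus. Thus
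\[
1-f(\zeta)f_1(\zeta)=\sum_{l=m+1}^{2m+1}\gamma_l\zeta^l,\qquad \sum_l|\gamma_l|\le2^{m+1}\binom{2m+1}{m}\le8^{m+1}.
\]
By the Cayley--Hamilton theorem, $I=\sum_l\gamma_l\theta^{-l}e^{Alh}$. The matrix $\sum_l\gamma_l\theta^{-l}\Gamma(lh)$ has size $(m+1)\times m$, so some linear functional $\ell$ of norm one, with respect to $\|\cdot\|_*$, vanishes on its range. Choose $\xi$ with $\|\xi\|_*=\ell(\xi)=1$. By \eqref{eq:contr},
\[
1=\sum_l\gamma_l\theta^{-l}\,\ell\big(e^{Alh}\xi+\Gamma(lh)\kappa(\xi)\big)\le(8/\theta)^{m+1}.
\]
Consequently,
\begin{equation}\label{eq:turan}
\tau\mu_{m+1}\le(2m+1)\ln8 .
\end{equation}

This bound concerns a single eigenvalue. To capture the joint effect of many small eigenvalues, we need the following lemma, whose constants do not depend on the size of the matrix.

\begin{lemma}\label{lem:key}
Let $S$ be a real square matrix of spectral radius at most $4$. Let $W$ be a subspace of codimension at most $m$ such that $|S^l\xi|\le|\xi|$ for $\xi\in W$ and $0\le l\le3m$. Then, for every vector $\xi$,
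\[
\max_{0\le l\le6m}|S^l\xi|\le\tfrac12\Lambda^m\max_{0\le l\le3m}|S^l\xi|,\qquad \Lambda=13\cdot104^4 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an approximate recurrence.} Let $\Pi$ be the orthogonal projection onto $W$, let $\Pi'=I-\Pi$, and let $D$ be the restriction of $\Pi'S$ to $W^\perp$. Put $\omega_k=\Pi(S\Pi')^k\xi\in W$. By induction on $l$,
\begin{equation}\label{eq:entrance}
S^l\xi=\sum_{k=0}^lS^{l-k}\omega_k+D^l\Pi'\xi .
\end{equation}
Applying $\Pi$ gives $|\omega_l|\le|S^l\xi|+\sum_{k<l}|\omega_k|$ for $l\le m$. Hence $|\omega_l|\le2^l\max_{i\le m}|S^i\xi|$ for these $l$.

Since $\dim W^\perp\le m$, there is a real polynomial $q(\zeta)=\sum_{l=0}^mq_l\zeta^l=\prod_{i=1}^m(\zeta-\zeta_i)$ with $q(D)=0$. Put $\beta=\prod_i(2+|\zeta_i|)$, so that $\sum_l2^l|q_l|\le\beta$. By \eqref{eq:entrance}, $S^{2m}q(S)\xi=\sum_lq_l\sum_{k\le l}S^{2m+l-k}\omega_k$. All exponents on the right are at most $3m$. Therefore
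\begin{equation}\label{eq:rec}
|S^{2m}q(S)\xi|\le2\beta\max_{0\le i\le m}|S^i\xi|\qquad\text{for every }\xi .
\end{equation}

\emph{Step 2: a circle on which $q$ is large.} For every $b\ge0$, the mean of $\ln\frac{|R-b|}{2+b}$ over $R\in[52,104]$ is at least $-\ln13$. Indeed, for $b\le120$ the mean of $\ln|R-b|$ is at least $\ln(26/e)$, and $26/(122e)>1/13$. For $b\ge120$ the ratio is at least $16/122$ throughout. Summing over $b=|\zeta_i|$, we find $R\in[52,104]$ such that
\begin{equation}\label{eq:minmod}
|q(\zeta)|\ge13^{-m}\beta,\qquad|\zeta|=R .
\end{equation}

\emph{Step 3: inverting the recurrence.} Write $\xi_l=S^l\xi$ and normalize $\max_{l\le3m}|\xi_l|=1$. Let $\tilde\xi_l=\xi_l$ for $l>3m$, and $\tilde\xi_l=0$ otherwise. By the bound on the spectral radius, $Y(\zeta)=\sum_l\tilde\xi_l\zeta^{3m-l}$ converges absolutely on $|\zeta|=R$. Let $\Sigma$ be its root mean square on this circle, so that $\Sigma^2=\sum_l|\tilde\xi_l|^2R^{2(3m-l)}$. We have
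\[
q(\zeta)Y(\zeta)=\sum_{k\ge1}g_k\zeta^{m-k},\qquad g_k=\sum_{i=0}^mq_i\tilde\xi_{2m+k+i}.
\]
The vector $g_k$ differs from $S^{2m}q(S)\xi_k$ only by terms $q_i\xi_l$ with $l\le3m$, of total size at most $\beta$. So \eqref{eq:rec} gives $|g_k|\le\beta(3+2\sum_{i=0}^m|\tilde\xi_{k+i}|)$. By \eqref{eq:minmod}, Parseval's identity and the triangle inequality in $l^2$,
\[
13^{-m}\Sigma\le3\Big(\sum_{k\ge1}R^{2(m-k)}\Big)^{1/2}+2\sum_{i=0}^mR^{i-2m}\Sigma\le4R^{m-1}+3R^{-m}\Sigma .
\]
Since $3R^{-m}\le\frac34\,13^{-m}$, we get $\Sigma\le16\cdot13^mR^{m-1}$. For $3m<l\le6m$ it follows that $|\xi_l|\le R^{3m}\Sigma\le\frac12\Lambda^m$.
\end{proof}

Return to the original triple, and this time keep only $\mu_{m+1},\dots,\mu_n$, whose sum is $E_m$. Let $h=\tau/(3m)$ and $T=e^{Ah}$. By \eqref{eq:turan}, the eigenvalues of $T$ lie in $[1,8]$. Define the weights
\[
p_l=4^{-l}\quad(1\le l<3m),\qquad p_{3m}=1-\sum_{l<3m}p_l>\tfrac23 .
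\]
To obtain a Euclidean norm we use the Riccati iteration for random parameters \cite{dekoning}, as if the update interval were $lh$ with probability $p_l$:
\[
V_0=0,\qquad V_{k+1}(\xi)=|\xi|^2+\min_{\nu\in\R^m}\sum_{l=1}^{3m}p_lV_k\big(T^l\xi+\Gamma(lh)\nu\big).
\]
The $V_k$ are quadratic forms, they increase with $k$, and the minimum is attained at a linear function $\nu=K_k\xi$. Taking $\nu=\kappa(\xi)$ shows by induction that $V_k(\xi)\le\|\xi\|_*^2/(1-e^{-2\varepsilon h})$. So $V_k$ converges to a positive definite form. We change coordinates so that this limit is $|\xi|^2$, and set
\[
Q=\sum_lp_l(T^l)^TT^l .
\]

The matrix $Q$ has at most $m$ eigenvalues greater than one. Otherwise, for large $k$, the form $\sum_lp_lV_k(T^l\xi)-V_{k+1}(\xi)$ would be positive definite on a subspace of dimension $m+1$. But this form is nonpositive on $\ker K_k$, which has codimension at most $m$.

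Let $W$ be the span of the eigenvectors of $Q$ with eigenvalues at most one, and let $P$ be obtained from $Q$ by raising these eigenvalues to one. Then $W$ has codimension at most $m$, and
\[
I\le P,\qquad Q\le P\le I+Q,\qquad |\xi|_P=|\xi|\ \text{ for }\xi\in W .
\]
Since $p_l\ge4^{-l}$, the matrix $S=T/2$ satisfies $|S^l\xi|\le|\xi|_P$ for all $\xi$ and $0\le l\le3m$. Lemma \ref{lem:key} applies and gives
\begin{equation}\label{eq:powers}
|T^l\xi|\le\tfrac12(64\Lambda)^m|\xi|_P,\qquad0\le l\le6m .
\end{equation}
We can now bound the sum of the eigenvalues.

\begin{theorem}\label{thm:nec}
Let $A$ have real nonnegative spectrum, let $B$ have any number of columns, and let $\psi$ have $m$ columns. If $(A,B,\psi)$ is $\tau$-stabilizable, then
\[
\tau\mu_{m+1}\le(2m+1)\ln8\qquad\text{and}\qquad\tau E_m\le40m^2 .
\]
\end{theorem}
\begin{proof}
We may assume $\mu_{m+1}>0$. The first bound is \eqref{eq:turan}. For the second, let $F=\sum_lp_lT^l$. By convexity, $|F\xi|^2\le\xi^TQ\xi\le|\xi|_P^2$. Hence $|F\xi|_P\le|\xi|_P$ on the subspace $\{\xi:F\xi\in W\}$, which has codimension at most $m$. So, in the norm $|\cdot|_P$, at most $m$ singular values of $F$ exceed one. By \eqref{eq:powers},
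\[
|F\xi|_P^2\le|F\xi|^2+\sum_lp_l|T^lF\xi|^2\le(64\Lambda)^{2m}|\xi|_P^2 ,
\]
so none of them exceeds $(64\Lambda)^m$. Thus $\det F\le(64\Lambda)^{m^2}$. On the other hand, Jensen's inequality gives
\[
\det F=\prod_{i=m+1}^n\sum_lp_le^{\mu_ilh}\ge\exp\Big(E_mh\sum_llp_l\Big)\ge e^{2\tau E_m/3}.
\]
Since $\ln(64\Lambda)<26$, the claim follows.
\end{proof}

\section{Control by polynomial holds}
Now let $(A,B)$ be a controllable single-input pair, and let $\psi_m(t)=[1,t,\dots,t^{m-1}]$. We write $\mathcal P(m,\tau)$ for the property that $(A,B,\psi_m)$ is linearly $\tau$-stabilizable. It is preserved when $m$ increases or $\tau$ decreases. It depends only on the eigenvalues, because \eqref{eq:ode} is similar to
\begin{equation}\label{eq:comp}
\prod_{i=1}^n(\partial-\mu_i)\,\eta=v,\qquad\partial=\frac d{dt},
\end{equation}
with state $\col\{\eta,\dots,\eta^{(n-1)}\}$. Each additional dimension of the hold can remove one eigenvalue, however large.

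\begin{lemma}\label{lem:remove}
Let $0\le k<m$.
\begin{enumerate}
\item[(i)] If the system with $\mu_1,\dots,\mu_k$ replaced by zeros has $\mathcal P(m-k,\tau)$, then the original system has $\mathcal P(m,\tau)$.
\item[(ii)] If $\mu_{m+1}=0$, then $\mathcal P(m,\tau)$ holds for every $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $k\le n$. Let $\eta$ be a closed-loop solution of the modified system, with input $\tilde v$, and put $\chi=\prod_{i=k+1}^n(\partial-\mu_i)\eta$. Then $\partial^k\chi=\tilde v$. So on $[t_j,t_{j+1})$ the function $\chi$ is a polynomial in $t-t_j$ of degree less than $m$, whose coefficients are fixed linear functions of the state at $t_j$. The same is true of $v=\prod_{i\le k}(\partial-\mu_i)\chi$. This input produces the same state trajectory in \eqref{eq:comp}.

(ii) By (i) it suffices to treat $m=1$, $\mu_2=0$. We use a low-gain design (cf.\ \cite{lin}). As $v$ is constant between updates, $\eta^{(n)}(t)=e^{\mu_1(t-t_j)}\eta^{(n)}(t_j^+)$, and the packet sets $\eta^{(n)}(t_j^+)$ freely. Let $(J,b)$ be the chain of $n$ integrators, and let $U>0$ solve $J^TU+UJ-Ubb^TU=-I$. For small $\epsilon>0$ put $Z=\col\{\epsilon^{-i}\eta^{(i)}\}_{i=0}^{n-1}$ and choose $\eta^{(n)}(t_j^+)=-\epsilon^nb^TUZ(t_j)$. Then
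\[
\dot Z(t)=\epsilon\big[JZ(t)-e^{\mu_1(t-t_j)}bb^TUZ(t_j)\big],
\]
so $|Z(t)-Z(t_j)|\le C\epsilon|Z(t)|$, uniformly over $\tau$-schedules. Since $e^{\mu_1(t-t_j)}\ge1$, we obtain $\frac d{dt}|Z|_U^2\le-\epsilon(1-C\epsilon)|Z|^2$, which proves the claim.
\end{proof}

It remains to handle many small eigenvalues at once. Let $E>0$ satisfy $\sum_i\mu_i\le E$, and let $n_0$ be the number of zero eigenvalues of $A$. Choose the row $K$ so that $A_c=A+BK$ has the eigenvalues $-\mu_i$ for $\mu_i>0$, together with $n_0$ eigenvalues equal to $-\epsilon$, where $\epsilon>0$ is small. With $\zeta=1/s$,
\begin{equation}\label{eq:Theta}
\Theta(\zeta):=1+K(sI-A_c)^{-1}B=\frac{\det(sI-A)}{\det(sI-A_c)}=(1+\epsilon\zeta)^{-n_0}\prod_i\frac{1-\mu_i\zeta}{1+\mu_i\zeta}.
\end{equation}
Its Taylor coefficients are $\theta_0=1$ and $\theta_l=KA_c^{l-1}B$. Denote by $\Theta_p$ its Taylor polynomial of degree $p$. In terms of the hold error $g=v-K\xi$, the plant is $\dot\xi=A_c\xi+Bg$.

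We use a small-gain argument, in the spirit of \cite{mirkin07}. Let $f$ be an output of this system whose transfer function from $g$ is bounded by $\gamma_2$ on the imaginary axis. Suppose that a linear packet law ensures
\begin{equation}\label{eq:gains}
\|g\|_{L^2(t_j,t_{j+1})}\le\gamma_1\|f\|_{L^2(t_j,t_{j+1})}\quad\text{for all }j,\qquad\gamma_1\gamma_2<1 .
\end{equation}
In norms weighted by $e^{\varepsilon t}$ the two gains are at most $e^{\varepsilon\tau}\gamma_1$ and $\gamma_2+o(1)$ as $\varepsilon\to0$. For small $\varepsilon$ we get $\|e^{\varepsilon t}g\|_{L^2(0,t_j)}\le C|\xi(0)|$, uniformly in $j$ and in the schedule. Since $A_c+\varepsilon I$ is Hurwitz, \eqref{eq:sup} follows. We verify \eqref{eq:gains} in two cases.

\emph{Holds of dimension one.} Let $\beta\ge0$ and $v(t)=e^{\beta(t-t_j)}K\xi(t_j)$. Then $g(t_j)=0$, and between updates $\dot g=f:=\beta v-K\dot\xi$. Wirtinger's inequality gives $\gamma_1=2\tau/\pi$, as in \cite{mirkin07,LF12}. The transfer function from $g$ to $f$ is $\beta\Theta-(\Theta-1)/\zeta$. On the imaginary axis each factor in \eqref{eq:Theta} has modulus at most one, so $|\Theta|\le1$ and $|\Theta-1|\le(2E+n_0\epsilon)|\zeta|$. Thus $\gamma_2=\beta+2E+n_0\epsilon$, and
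\begin{equation}\label{eq:one}
\tau(4E+2\beta)<\pi\quad\Longrightarrow\quad(A,B,e^{\beta t})\text{ is linearly $\tau$-stabilizable.}
\end{equation}

\emph{Taylor packets.} Let $p\ge5$ be an integer, and assume $\mu_1\le E/p$ and $\tau=p^2/(25E)$. We use the hold $\psi_p$ with
\[
v(t)=\sum_{l=0}^{p-1}KA_c^l\xi(t_j)\frac{(t-t_j)^l}{l!},\qquad t\in[t_j,t_{j+1}).
\]
Differentiating $v=K\xi+g$ gives $v^{(l)}=KA_c^l\xi+\sum_{i=0}^l\theta_ig^{(l-i)}$. Hence, with $f=KA_c^p\xi$,
\begin{equation}\label{eq:gode}
\sum_{i=0}^p\theta_ig^{(p-i)}=-f\ \text{ on }(t_j,t_{j+1}),\qquad g(t_j^+)=\dots=g^{(p-1)}(t_j^+)=0 .
\end{equation}
The transfer function from $g$ to $f$ is $KA_c^p(sI-A_c)^{-1}B=(\Theta-\Theta_p)/\zeta^p$.

Put $r=p/(2E)$ and $\rho=\tau/p=0.08r$. Then $\mu_ir\le1/2$, and $\frac{1+x}{1-x}\le9^x$ for $0\le x\le1/2$. For $\operatorname{Re}\zeta\ge-r$, the $i$th factor of the product in \eqref{eq:Theta} has modulus at most $\frac{1+\mu_ir}{1-\mu_ir}$. For $|\zeta|\le\rho$ it has modulus at least $\frac{1-\mu_i\rho}{1+\mu_i\rho}$. So, for small $\epsilon$,
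\[
|\Theta(\zeta)|\le1.05\cdot3^p\quad(\operatorname{Re}\zeta\ge-r),\qquad|\Theta(\zeta)|\ge0.95\cdot3^{-0.08p}\quad(|\zeta|\le\rho).
\]
By Cauchy's estimate, $|\Theta^{(p)}|/p!\le1.05(3/r)^p$ on the imaginary axis. Taylor's formula along this axis then gives
\[
\gamma_2=2.1\,(3/r)^p .
\]
Cauchy's estimate at the origin gives, for $|\zeta|\le\rho$,
\[
|\Theta-\Theta_p|\le1.05\cdot3^p\sum_{l>p}0.08^l\le0.05\cdot3^{-0.08p}.
\]
Thus the characteristic polynomial $s^p\Theta_p(1/s)$ of \eqref{eq:gode} has modulus at least $0.9\,\rho^{-p}3^{-0.08p}$ for $\operatorname{Re}s\ge1/\rho$. We extend $f$ by zero beyond $t_{j+1}$ and apply Plancherel's theorem to \eqref{eq:gode} on the line $\operatorname{Re}s=1/\rho$. On $[t_j,t_{j+1}]$ the weight $e^{-(t-t_j)/\rho}$ lies in $[e^{-p},1]$, so
\[
\gamma_1=(e\,3^{0.08}\rho)^p/0.9,\qquad\gamma_1\gamma_2=\tfrac73\,(0.08\,e\,3^{1.08})^p\le\tfrac73\,0.72^p<1 .
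\]
Therefore $\mathcal P(p,\tau)$ holds. The two cases combine with Lemma \ref{lem:remove} as follows.

\begin{theorem}\label{thm:suf}
Let $(A,B)$ be a controllable single-input pair with real nonnegative spectrum. Then $(A,B,\psi_m)$ is linearly $\tau$-stabilizable if $\mu_{m+1}=0$, or if for some integer $0\le k<m$
\[
\tau E_k<\max\Big\{\frac\pi4,\ \frac{(m-k)^2}{100}\Big\}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:remove} we may assume $k=0$ and $E:=E_0>0$. If $\tau E<\pi/4$, use \eqref{eq:one} with $\beta=0$. Otherwise $\pi/4\le\tau E<m^2/100$, so $m\ge9$. Put $p=\lceil m/2\rceil\ge5$ and replace the $m-p$ largest eigenvalues by zeros. The remaining ones are at most $E/(m-p+1)\le E/p$, their sum is at most $E$, and $\tau\le p^2/(25E)$. Taylor packets give $\mathcal P(p,\tau)$ for this system, and Lemma \ref{lem:remove}(i) completes the proof.
\end{proof}

We return to the heat equation. For a given $\tau_y>0$, let $m^*(\tau)$ be the least dimension of a hold for which $(\tau_y,\tau)$ is admissible. Let $\tau_m^*$ be the supremum of the $\tau$ for which $(\tau_y,\tau)$ is admissible for some hold of dimension $m$. Our main result is the following.

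\begin{theorem}\label{thm:main}
Consider \eqref{eq:pde}, \eqref{eq:hold} with $a\in\R$ and $\delta\ge0$, under Assumption 1. Let $\mu_i$, $E_k$ and $\mathcal M$ be as in \eqref{eq:EM}. Then $m^*(\tau)$ and $\tau_m^*$ depend neither on $\tau_y$ nor on $x_*$, and
\begin{equation}\label{eq:main}
\tfrac18\mathcal M(\tau)\le m^*(\tau)\le10\mathcal M(\tau)+1,\qquad\tau>0 .
\end{equation}
Moreover, $\tau_m^*=\infty$ if and only if $\mu_{m+1}=0$. If $\mu_{m+1}>0$, then
\begin{equation}\label{eq:taum}
\max_{0\le k<m}\frac{\max\{\pi/4,\,(m-k)^2/100\}}{E_k}\le\tau_m^*\le\min\Big\{\frac{40m^2}{E_m},\ \frac{(2m+1)\ln8}{\mu_{m+1}}\Big\}.
\end{equation}
The sufficiency parts are achieved by the hold $\varphi(t)=e^{-\delta t}[1,t,\dots,t^{m-1}]$ and the finite-dimensional controller \eqref{eq:obs}--\eqref{eq:law} with a linear map $\kappa$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:sep}, admissibility is equivalent to stabilizability of \eqref{eq:triple}, which involves neither $\tau_y$ nor $x_*$. The stated hold corresponds to $\psi=\psi_m$. Theorems \ref{thm:nec} and \ref{thm:suf} give \eqref{eq:taum} and the criterion for $\tau_m^*=\infty$.

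If dimension $m$ suffices for $\tau$, then $\mathcal M(\tau)\le m+\sqrt{\tau E_m}\le(1+\sqrt{40})m\le8m$. Conversely, let $k$ attain the minimum in \eqref{eq:EM}. By Theorem \ref{thm:suf}, the dimension $k+\lfloor10\sqrt{\tau E_k}\rfloor+1\le10\mathcal M(\tau)+1$ suffices.
\end{proof}

The last paragraph of the proof uses only Theorems \ref{thm:nec} and \ref{thm:suf}. Hence \eqref{eq:main} also describes the least dimension of a $\tau$-stabilizing hold for every controllable single-input ODE with real nonnegative spectrum.

\begin{corollary}\label{cor}
Let Assumption 1 hold, let $a\ge0$ and let $\bar a=a+\delta\ge1$. Then
\[
\tau_m^*\asymp m^2\bar a^{-3/2}\quad\text{for }1\le m\le\frac{\sqrt{\bar a}}{4\pi},\qquad\qquad
m^*(\tau)\asymp\min\big\{\bar a^{1/2},\ 1+\tau^{1/2}\bar a^{3/4}\big\}\quad\text{for }\tau>0 .
\]
\end{corollary}
\begin{proof}
Let $L=\sqrt{\bar a}/\pi$. Comparing the sum with $\int_0^L(\bar a-\pi^2x^2)dx$ and using $\delta\le\bar a$, we get $|E_0-\frac23\bar aL|\le\bar a$. Also $E_m\ge E_0-m\bar a$. For $1\le m\le L/4$ this gives $\bar aL/6\le E_m\le E_0\le\bar aL$, and the first claim follows from \eqref{eq:taum}.

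At most $L+1$ of the $\mu_i$ are positive, so $m^*(\tau)\le\min\{L+1,\,1+10\sqrt{\tau E_0}\}$. Conversely, either $m^*(\tau)>L/4$, or the first claim applies to $m=m^*(\tau)\ge1$, for which $\tau\le\tau_m^*$.
\end{proof}

\begin{remark}\label{rem:KF}
For the hold $\varphi\equiv1$ of \cite{KF} we have $\psi(t)=e^{\delta t}$. By \eqref{eq:one} and Theorems \ref{thm:sep} and \ref{thm:nec}, under Assumption 1 the pair $(\tau_y,\tau_u)$ is admissible for every $\tau_y$ if $\tau_u(4E_0+2\delta)<\pi$. It is admissible for no $\tau_y$ if $\tau_uE_1>40$ or $\tau_u\mu_2>3\ln8$.
\end{remark}

\section{Numerical examples}
The values below are evaluations of the preceding formulas. Consider first the example of \cite{KF}, with $a=10$ and $\delta=0.1$. Here $\mu_1\approx0.2304$, $\mu_2=0.1$ and $\mu_3=0$, and Assumption 1 holds for every $x_*$. The pairs certified in \cite{KF}, with fixed gains and $N\le14$, all satisfy $\tau_y\le0.016$ and $\tau_u\le0.055$. By Remark \ref{rem:KF}, the same hold tolerates $\tau_u=2.06$ together with any $\tau_y$. No hold of dimension one tolerates $\tau_u=63$, whereas the hold $e^{-\delta t}[1,t]$ tolerates every $\tau_u$. This comparison concerns the sampling bounds only, since our observer dimension $N$ and overshoot $M$ depend on $\tau_y$ and $\tau_u$ and may be large.

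Table \ref{tab} gives the bounds \eqref{eq:taum}, rounded outwards, for more unstable plants.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$a$ & $m=1$ & $m=2$ & $m=3$ & $m=4$\\ \hline
$50$ & $[0.015,\ 0.60]$ & $\infty$ & $\infty$ & $\infty$\\ \hline
$100$ & $[0.0048,\ 0.11]$ & $[0.010,\ 0.94]$ & $\infty$ & $\infty$\\ \hline
$200$ & $[0.0015,\ 0.039]$ & $[0.0025,\ 0.094]$ & $[0.0051,\ 0.35]$ & $\infty$\\ \hline
\end{tabular}
\caption{Intervals containing $\tau_m^*$ for $\delta=0$ and any $\tau_y$, under Assumption 1.}\label{tab}
\end{table}

\section{Conclusions}
For the 1D heat equation with Dirichlet actuation and a point sensor that detects the slow modes, we found the least dimension of a linear generalized hold, up to absolute constants, for every decay rate and every pair of sampling bounds. The bound on the measurement intervals plays no role, and exponentially weighted polynomial holds are optimal up to a constant factor in dimension. The results assume an exact model and known past sampling instants. The constants were not optimized. Their best values, estimates of the overshoot, and plants with non-real spectrum are left for future work.

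\begin{thebibliography}{99}
\bibitem{curtain} R.~Curtain, ``Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.
\bibitem{balas} M.~J. Balas, ``Finite-dimensional controllers for linear distributed parameter systems: exponential stability using residual mode filters,'' \emph{J. Math. Anal. Appl.}, vol.~133, 1988.
\bibitem{KF20} R.~Katz and E.~Fridman, ``Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs,'' \emph{Automatica}, vol.~122, 2020.
\bibitem{KF} R.~Katz and E.~Fridman, ``Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement,'' arXiv:2011.07256.
\bibitem{LP22} H.~Lhachemi and C.~Prieur, ``Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement,'' \emph{Automatica}, vol.~135, 2022.
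\bibitem{NP} V.~Natarajan and L.~Paunonen, ``Reduced-order control of parabolic systems with unbounded input and output operators,'' arXiv:2612.43405.
\bibitem{KK18} I.~Karafyllis and M.~Krstic, ``Sampled-data boundary feedback control of 1-D parabolic PDEs,'' \emph{Automatica}, vol.~87, 2018.
\bibitem{WF26} P.~Wang and E.~Fridman, ``Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems,'' arXiv:2611.30841.
\bibitem{BFP26} C.~Briat, F.~Ferrante, and C.~Prieur, ``Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions,'' arXiv:2607.17260.
\bibitem{logemann} H.~Logemann, ``Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{liu} H.~Liu, ``Boundary sampled-data feedback stabilization for parabolic equations,'' arXiv:1908.03100.
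\bibitem{MA04} L.~A. Montestruque and P.~J. Antsaklis, ``Stability of model-based networked control systems with time-varying transmission times,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{mirkin17} L.~Mirkin, ``Intermittent redesign of analog controllers via the Youla parameter,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{kabamba} P.~T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.
\bibitem{QN11} D.~E. Quevedo and D.~Ne\v{s}i\'c, ``Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{RT23} A.~Rajan and P.~Tallapragada, ``Event-triggered parameterized control for stabilization of linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
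\bibitem{NE04} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{elia} N.~Elia, ``Remote stabilization over fading channels,'' \emph{Systems Control Lett.}, vol.~54, 2005.
\bibitem{blanchini} F.~Blanchini, ``Nonquadratic Lyapunov functions for robust control,'' \emph{Automatica}, vol.~31, 1995.
\bibitem{turan} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{dekoning} W.~L. De~Koning, ``Infinite horizon optimal control of linear discrete time systems with stochastic parameters,'' \emph{Automatica}, vol.~18, 1982.
\bibitem{lin} Z.~Lin, \emph{Low Gain Feedback}. Springer, 1999.
\bibitem{mirkin07} L.~Mirkin, ``Some remarks on the use of time-varying delay to model sample-and-hold circuits,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
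\bibitem{LF12} K.~Liu and E.~Fridman, ``Wirtinger's inequality and Lyapunov-based sampled-data stabilization,'' \emph{Automatica}, vol.~48, 2012.
\end{thebibliography}

\end{document}
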